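# Pass–Space Trade-offs for ε-Kernels in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan [SoCG 2016] showed how to compute an ε-kernel of a point set in $[U]^d$ from one pass over a stream of insertions and deletions, using about $(1/\varepsilon)^{d+1}\log^{2d+3}U$ words. Both factors exceed what is needed without deletions. We ask how much of this cost survives when the stream can be read $p$ times. We consider randomized algorithms in the strict turnstile model, for constant $d\ge2$ and $p$.

For $U$ at least a sufficiently large constant times $1/\varepsilon$, we show that the optimal space is $(1/\varepsilon)^{\gamma}$, up to factors polylogarithmic in $U$, where
$$\gamma=\frac{(d-1)/2}{1-\big(2/(d+1)\big)^{p}}.$$
For constant $\varepsilon$ and $p\ge2$, we show that the optimal exponent of $\log U$ lies between $d/(2p^2)-3$ and $2\lceil d/(p-1)\rceil+4$. This second lower bound holds even for approximating the width within any constant factor. Thus no constant number of passes removes either cost of deletions.

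**Keywords and phrases** coresets, multi-pass streaming, turnstile model, polynomial method, round elimination

## 1 Introduction

For a finite set $S\subset\mathbb R^d$ and a vector $\xi$, let $w(S,\xi)=\max_{s\in S}\langle s,\xi\rangle-\min_{s\in S}\langle s,\xi\rangle$. The *width* of $S$ is the smallest value of $w(S,\xi)$ for a unit vector $\xi$. An *ε-kernel* is a subset $Q\subseteq S$, nonempty if $S$ is, with $w(Q,\xi)\ge(1-\varepsilon)w(S,\xi)$ for every $\xi$. Agarwal, Har-Peled, and Varadarajan [1] proved that $O((1/\varepsilon)^{(d-1)/2})$ points suffice, and that such a subset approximates the width, the smallest enclosing cylinder, and many other extent measures.

In an insertion-only stream, a kernel can be computed in space that is almost its size: one pass and $O((1/\varepsilon)^{(d-1)/2}\log(1/\varepsilon))$ words are enough [11, 20]. Deletions are much harder to handle. Andoni and Nguyen [2] approximated the width of a subset of $[U]^d=\{0,\dots,U-1\}^d$ by storing power sums of the coordinates. Chan [12] added a way to extract witnesses from these sums. He obtained an ε-kernel in one pass with $(1/\varepsilon)^{d+1+o(1)}(\log U)^{2d+3+o(1)}$ words.

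**The question.** Chan's algorithm is adaptive. It finds the vertices of a large simplex one after another, uses them to make the set fat, and only then searches for extreme points. The sketch must answer all these queries without knowing them in advance. One might therefore expect that a second pass, or a few more, would bring the space down to the insertion-only bound. What does each additional pass actually buy?

**The dependence on ε.** We answer this exactly for the exponent of $1/\varepsilon$. Put
$$h=\frac{d+1}{2},\qquad \gamma=\frac1{h^{-1}+h^{-2}+\dots+h^{-p}}=\frac{(d-1)/2}{1-h^{-p}}.$$
With $p$ passes, $(1/\varepsilon)^\gamma\operatorname{polylog}U$ bits suffice for $\varepsilon\ge1/U$ (Theorem 3). Conversely, $\Omega((1/\varepsilon)^\gamma)$ bits are necessary once $U\ge C/\varepsilon$ for a suitable constant $C$ (Theorem 7).

| $\gamma$ | $p=1$ | $p=2$ | $p=3$ | without deletions |
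|---|---|---|---|---|
| $d=2$ | 3/2 | 9/10 | 27/38 | 1/2 |
| $d=3$ | 2 | 4/3 | 8/7 | 1 |
| $d=4$ | 5/2 | 25/14 | 125/78 | 3/2 |

The excess over $(d-1)/2$ decays geometrically with $p$ but never vanishes. The lower bound holds even when all insertions precede all deletions. It concerns reporting a kernel; we do not claim it for reporting only the value of the width.

**The number of logarithms.** Now let $\varepsilon$ be constant. With $p\ge2$ passes, $O(\log^{2\lceil d/(p-1)\rceil+4}U)$ bits suffice (Theorem 4). On the other hand, any constant-factor approximation of the width needs $\Omega(\log^{d/(2p^2)-3}U)$ bits (Theorem 10).

So for every fixed $p\ge 2$, the exponent of $\log U$ is linear in $d$, just as in the one-pass polynomial method. To make it independent of $d$, $\Omega(\sqrt d)$ passes are necessary and $d+1$ are sufficient. We leave open the gap between $d/p^2$ and $d/p$.

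**Earlier work and techniques.** Multi-pass geometric algorithms were introduced by Chan and Chen [14]. Blum et al. [9] gave a multi-pass algorithm for planar approximate hulls without deletions. Çekirge, Gay, and Woodruff [10] gave multi-pass turnstile algorithms for LP-type problems, which return a single solution and not a kernel. We know of no earlier multi-pass lower bound for ε-kernels in fixed dimension beyond the size of the output.

Our algorithms combine known tools: Chan's isolation lemma [12], the fattening procedure of Barequet and Har-Peled [7], Dudley's construction [15] in its nearest-neighbor form [11, 19], and Chebyshev polynomials, which Chan [13] applied to kernels. The main work is in the lower bounds, both of which use round elimination [16, 18].

The first lower bound builds on augmented pointer chasing on trees, which Assadi, Kol, and Zhang [4] used for dynamic streams. Their two players follow one path. To get the exact exponent, we need $p+1$ players and polynomially many paths, some of which the algorithm can afford to follow completely. We handle this with the direct-sum conditioning of Barak et al. [6]; see [3] for another combination of direct sums and round elimination.

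The second lower bound starts from a problem of index-coding type [5], a connection that Khanna et al. [17] made for the diameter in general metrics. We analyze it through the submodularity of entropy, as in [8]. The geometric ingredient is that points near a random flat can hide a large box from a small sketch. This box has room for an entire further instance.

**Conventions.** The dimension $d\ge2$ and the number of passes $p$ are constants, on which hidden constants may depend. The stream has length at most $n=U^{O(1)}$, and multiplicities never become negative. The set $S$ consists of the points of positive final multiplicity. An algorithm answers after its last pass and must be correct with probability $2/3$. The lower bounds allow free access to random bits. We write $[m]=\{0,\dots,m-1\}$, and $\tilde O$ hides factors polylogarithmic in $U$.

## 2 Multi-Pass Algorithms

### 2.1 Witnesses for a Nonnegative Polynomial

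We need a version of Chan's oracle in which the polynomial is chosen after the pass.

▶ **Lemma 1.** *Let $g_1,\dots,g_b$ be given affine functions with integer coefficients of size $U^{O(1)}$, where $b\le d$. For $D\ge1$, there is a one-pass sketch of $O(D^{b+1}\log^{2b+4}U\log(1/\delta))$ bits with the following property. Let $P$ be a nonnegative polynomial of degree at most $D$ in $g_1,\dots,g_b$, chosen independently of the sketch's coins. If $P$ vanishes on $S$, the sketch returns nothing. Otherwise, with probability $1-\delta$, it returns a point $t\in S$ with $P(t)\ge\frac12\max_SP$.*

**Proof.** We use the following fact [12, Lemma 2 and the proof of Theorem 4]. Give at most $n$ elements nonnegative values $y_s$, not all zero, and let $0<\alpha<1$. Let $R_j$ contain each element with probability $2^{-j}$, pairwise independently. With probability $\Omega(1)$, for some $j\le\lceil\log n\rceil+3$, the largest value in $R_j$ is at least $\alpha^{\lceil\log n\rceil}\max_sy_s$, and every other value in $R_j$ is at most $\alpha$ times this largest value.

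Let $n_s$ be the multiplicity of $s$. Take $\alpha=1/(4dnU^2)$ and $y_s=n_sP(s)^q$, where $q=O(\log^2U)$ satisfies $2^{-q}\le\alpha^{\lceil\log n\rceil}/n$. For each $j$, store the sums $\sum_{s\in R_j}n_s\,g(s)^\beta s^{\beta'}$ for all multi-indices with $|\beta|\le qD$ and $|\beta'|\le2$. There are $O((qD)^b)$ sums per sample, each with $O(qD\log U)$ bits.

From them, compute $A=\sum_{R_j}y_s$. If $A>0$, round $\sum_{R_j}y_ss/A$ to the nearest grid point $t$, and accept $t$ if
$$\sum_{s\in R_j}y_s\|s-t\|^2<A.$$
An accepted point belongs to $S$, since otherwise every $\|s-t\|^2$ would be at least $1$.

For the index $j$ given by the fact, rounding produces the point of largest value because $n\alpha U<1/2$. This point is accepted because $n\alpha\cdot dU^2<1$. By the choice of $q$, it has $P(t)\ge\frac12\max_SP$. We run $O(\log(1/\delta))$ copies and return the accepted point with the largest $P$. ◀

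With $P=1$, the lemma finds a point of $S$ in any region specified before the pass, using $\tilde O(1)$ bits. We call this a *sampler*. All polynomials below have coefficients of $O(D\log U)$ bits over a common denominator, so queries also fit in the stated space.

### 2.2 Making the Set Fat

We use the following variant of [7].

**Algorithm 1:**

1. $s_0=$ any point of $S$
2. for $j=1$ to $d$ do
3. &emsp; $f_j=$ the function $x_j-(\text{affine function of }x_1,\dots,x_{j-1})$ that vanishes at $s_0,\dots,s_{j-1}$
4. &emsp; $s_j=$ a point of $S$ with $|f_j(s_j)|\ge\frac12\max_S|f_j|$
5. return $\phi=\big(f_1/f_1(s_1),\dots,f_d/f_d(s_d)\big)$

If some $f_j$ vanishes on $S$, coordinate $j$ is redundant and we drop it. We may therefore assume that this does not happen. Inductively, the projections of $s_0,\dots,s_{j-1}$ to the first $j-1$ coordinates are affinely independent, so line 3 is well defined. By Cramer's rule, $f_j$ scales to have integer coefficients of size $U^{O(1)}$.

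We have $\phi(S)\subseteq[-2,2]^d$ and $\phi(s_0)=0$. The vectors $\phi(s_1),\dots,\phi(s_d)$ form a triangular matrix with unit diagonal. Hence $\phi(S)$ has width $\Omega(1)$. The whole procedure runs in one pass and $\tilde O(1)$ bits, using $d+1$ independent sketches from Lemma 1 with $P=1$ and $P=f_j^2$.

Kernels are affinely invariant, so we identify $S$ with $\phi(S)$. Call $Q\subseteq S$ *$\eta$-accurate* if $\max_Q\langle\cdot,\xi\rangle\ge\max_S\langle\cdot,\xi\rangle-2\eta$ for all unit $\xi$. Such a set is an $O(\eta)$-kernel, and $\operatorname{conv}S$ lies within distance $2\eta$ of $\operatorname{conv}Q$.

### 2.3 Refining a Kernel

For $\eta\le1$, let $C_\eta$ be a set of $O(\eta^{-(d-1)/2})$ rational points within distance $1$ of the sphere of radius $4\sqrt d$ about the origin, such that every point of the sphere is within $\sqrt\eta$ of one of them. The next lemma is the standard argument of [11, 15, 19].

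▶ **Lemma 2.** *Let $s\in S$ be extreme in a unit direction $\xi$. There is $c\in C_\eta$ such that*

(a) $\|c-s\|\le\operatorname{dist}(c,\operatorname{conv}S)+\eta$;

(b) *every $s'\in S$ with $\|c-s'\|\le\|c-s\|+\eta$ has $\langle s',\xi\rangle\ge\langle s,\xi\rangle-2\eta$.*

**Proof.** Take $c$ within $\sqrt\eta$ of the point where the ray from $s$ in direction $\xi$ meets the sphere. Then $\langle c-s,\xi\rangle\ge1$, and the component of $c-s$ orthogonal to $\xi$ has length at most $\sqrt\eta$. So $\|c-s\|\le\langle c-s,\xi\rangle+\eta/2$. Both claims follow from $\|c-z\|\ge\langle c-z,\xi\rangle\ge\langle c-s,\xi\rangle$, which holds for all $z\in\operatorname{conv}S$. ◀

▶ **Theorem 3.** *For constant $d\ge2$ and $p\ge1$, and $1/U\le\varepsilon<1$, an ε-kernel of size $O((1/\varepsilon)^{(d-1)/2})$ can be computed in $p$ passes with $\tilde O((1/\varepsilon)^\gamma)$ bits.*

**Proof.** Pass $i$ produces an $\eta_i$-accurate set $Q_i$ with at most one point for each $c\in C_{\eta_i}$, where $1=\eta_0\ge\eta_1\ge\dots\ge\eta_p$. All failure probabilities are set to $U^{-O(1)}$, small enough for a union bound.

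*First pass.* Write $\eta=\eta_1$. Let the constant $\Delta$ bound all distances between $C_\eta$ and $S$, and let $D=\lceil\Delta/\sqrt\eta\rceil$. Alongside Algorithm 1, we build an independent sketch from Lemma 1 in the original $d$ coordinates, for degree $4D$. It takes $\tilde O(\eta^{-h})$ bits.

For each $c\in C_\eta$ and each multiple $t$ of $\eta$ in $[0,\Delta^2+2\eta]$, we query
$$P(s)=T_D\!\left(1+\frac{t-\|s-c\|^2}{\Delta^2}\right)^{2},$$
where $T_D$ is the Chebyshev polynomial. We have $|T_D|\le1$ on $[-1,1]$ and $T_D(1+z)\ge1+D^2z$ for $z\ge0$. Thus $P(s)\le1$ when $\|s-c\|^2\ge t$, and $P(s)\ge4$ when $\|s-c\|^2\le t-\eta$.

If a point of the second kind exists, the returned point has squared distance less than $t$. The nearest returned point therefore has squared distance within $2\eta$ of the minimum. All distances are at least $1$, so its distance is within $\eta$ of the minimum. Keeping this point for each $c$ gives an $\eta$-accurate set, by Lemma 2(b).

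*Pass $i\ge2$.* For $c\in C_{\eta_i}$, let $r_c=\operatorname{dist}(c,\operatorname{conv}Q_{i-1})$. For the pairs $(s,c)$ of Lemma 2, part (a) gives $\|c-s\|\in[r_c-2\eta_{i-1},\,r_c+\eta_i]$. Cover this range by $O(\eta_{i-1}/\eta_i)$ spherical shells about $c$, each of thickness at most $\eta_i$. Run a sampler on every shell, and keep the sampled point nearest to $c$. By part (b), the result is $\eta_i$-accurate.

Every pass $i\ge1$ thus uses $\tilde O(\eta_i^{-h}\eta_{i-1})$ bits. The choice $\eta_i=\sigma^{-(h^{-1}+\dots+h^{-i})}$ makes each of these bounds $\tilde O(\sigma)$, and gives $\eta_p=\sigma^{-1/\gamma}$. Take $\sigma=\Theta((1/\varepsilon)^\gamma)$. ◀

### 2.4 Trading Passes for Logarithms

▶ **Theorem 4.** *For constant $d$, $\varepsilon>0$, and $p\ge2$, an ε-kernel can be computed in $p$ passes with $O(\log^{2\lceil d/(p-1)\rceil+4}U)$ bits.*

**Proof.** Let $b=\lceil d/(p-1)\rceil$. Each of the first $p-1$ passes performs up to $b$ iterations of Algorithm 1. In the first pass, the functions $f_1,\dots,f_b$ involve only $b$ coordinates, so Lemma 1 applies directly.

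Suppose a later pass starts with $s_0,\dots,s_i$ known. For $i<j\le\min(i+b,d)$, let $g_j$ be the function $x_j-(\text{affine function of }x_1,\dots,x_i)$ that vanishes at $s_0,\dots,s_i$. The functions $g_{i+1},\dots,g_j$ span all affine functions of $x_1,\dots,x_j$ that vanish at these points. In particular, they span $f_j$. So $b$ independent sketches from Lemma 1, with $D=2$, perform the next $b$ iterations.

In the last pass, run a sampler on each cell of a grid of side $\Theta(\varepsilon)$ over $[-2,2]^d$. ◀

## 3 A Matching Lower Bound on the Dependence on ε

### 3.1 A Tree of Caps

Fix positive integers $m_1,\dots,m_p$. Consider a tree of depth $p$ in which a node of depth $i-1$ has $m_i^{d+1}$ children. These are indexed by a *layer* $j\in[m_i^2]$ and a *column* $c\in[m_i]^{d-1}$. Give the nodes independent uniform *labels*. The label of an internal node is a *pointer* to one of the layers of its children. The label of a leaf is a bit.

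A child is *early* if its layer is smaller than its parent's pointer. A node is *live* if every step on the path to it uses the layer named by the pointer. There is one live node of depth $i$ for each sequence of columns $(c_1,\dots,c_i)$, and so $W_i=(m_1\cdots m_i)^{d-1}$ in all.

Put $a_i=2\prod_{l>i}(2m_l)$ and $b_i=\prod_{l>i}m_l^2$. The leaf $((j_1,c_1),\dots,(j_p,c_p))$ represents the point
$$(x,\,-\|x\|^2-z),\qquad x=\sum_ia_ic_i,\qquad z=\sum_ib_ij_i.$$
Distinct leaves give distinct points. With $M=m_1\cdots m_p$, a fixed translation puts them all in $[O(M^2)]^d$.

The stream is produced by players $p,p-1,\dots,0$, in this order. Player $p$ inserts the leaves whose bit is $1$. For each node of depth $i$, player $i$ deletes all remaining points in the subtrees of its early children. A leaf thus survives exactly when its bit is $1$ and its path has no early step.

▶ **Lemma 5.** *If $\varepsilon\le c_0/M^2$ for a sufficiently small constant $c_0>0$, then a live leaf belongs to an ε-kernel of the final set if and only if its bit is $1$.*

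**Proof.** A leaf with bit $0$ is not in $S$. Consider a live leaf with bit $1$ and parameters $(x,z)$. The affine function $\psi(x',y')=y'+2\langle x,x'\rangle-\|x\|^2$ takes the value $-\|x-x'\|^2-z'$ at a leaf with parameters $(x',z')$. We claim that this value is at most $-z-1$ for every other surviving leaf.

If the two leaves have the same columns, the other leaf has a lexicographically larger sequence of layers. So $z'\ge z+1$.

Otherwise, let $i$ be the first index at which their columns differ. Since the other leaf has no early step, $(j'_1,\dots,j'_i)$ is lexicographically at least $(j_1,\dots,j_i)$. Hence $z'\ge z-b_i+1$. Moreover,
$$\|x-x'\|\ge a_i-\sum_{l>i}(m_l-1)a_l\ge a_i/2\ge\sqrt{b_i}.$$
This proves the claim.

The range of $\psi$ over all leaves is $O(M^2)$. Omitting the live leaf would reduce the range over $S$ by at least $1$, which an ε-kernel cannot do. ◀

### 3.2 One Pass Reveals One Level

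Fix the coins of an algorithm with $\mu$ bits of memory. In each pass, every player writes the memory state on a blackboard after his part of the stream. Let $\Pi_i$ be the blackboard after $i$ passes.

For a finite-valued random variable $A$, let $\operatorname{dev}(A\mid B)$ be the expected total variation distance between the law of $A$ given $B$ and the uniform law. We use three standard facts:

- Replacing $B$ by a function of $B$ cannot increase $\operatorname{dev}(A\mid B)$.
- If $A$ is uniform, then $\operatorname{dev}(A\mid B)^2\le I(A;B)$, by Pinsker's inequality.
- If the law of $(A,B)$ changes by $e$ in total variation, then $\operatorname{dev}(A\mid B)$ changes by at most $2e$.

We number the live nodes of each depth by their column sequences, as follows. If depth $i$ has been numbered $w=1,\dots,W_i$, number the live nodes $(w,c)$ of depth $i+1$ in *reverse* lexicographic order. Let $J_w$ be the label of the $w$-th live node of depth $i$. Let $Z_{\ne i}$ consist of all labels at depths other than $i$. Define
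$$\delta_i=\frac1{W_i}\sum_w\operatorname{dev}\big(J_w\mid\Pi_i,\ Z_{\ne i},\ J_{>w}\big).$$
Clearly $\delta_0=0$.

▶ **Lemma 6.** *For $0\le i<p$,*
$$\delta_{i+1}\le3\left(2\delta_i+\sqrt{\frac{p(p+1)\mu}{W_i\,m_{i+1}^{d+1}}}\right)^{1/2}.$$

**Proof.** Write $W=W_i$, $H=m_{i+1}^2$, and $N=m_{i+1}^{d+1}$.

*Two parties.* For $1\le w\le W$, let $X_w$ consist of the labels of the children of the $w$-th live node of depth $i$. Let $Y_w$ consist of $J_w$ and the labels of that node's early children. Let $Y_0$ consist of the labels of the non-live nodes of depth $i$, and let $R$ consist of all remaining labels. Then $(R,X)$ is equivalent to $Z_{\ne i}$. Given $R$, the variable $Y_0$ and the pairs $(X_w,Y_w)$ are all independent.

The updates of players $p,\dots,i+1$ are determined by $(R,X)$. Those of players $i,\dots,0$ are determined by $(R,Y)$, since an early subtree contains no live node.

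Let $T$ consist of $\Pi_i$ and the messages of players $p,\dots,i+1$ in pass $i+1$. Then $T$ is a function of $(\Pi_i,Z_{\ne i})$, and $\Pi_{i+1}$ is a function of $(T,R,Y)$. In particular,
$$e_w:=\operatorname{dev}(J_w\mid T,R,X,J_{>w})\quad\text{has average at most }\delta_i.\tag{1}$$

Given $(R,X_{<w},Y_{\ge w})$, the variables $X_{\ge w}$ and $Y_{<w}$ are independent; here $Y_{<w}$ includes $Y_0$. For fixed $R$, each value of $T$ corresponds to a product set of pairs $(X,Y)$. Therefore
$$X_{\ge w}\text{ and }Y_{<w}\text{ remain independent given }(T,R,X_{<w},Y_{\ge w}).\tag{2}$$
The independence before conditioning on $T$ also gives
$$\kappa_w:=I(X_w;T\mid R,X_{<w},Y_{\ge w})\le I(X_w;T\mid R,X_{<w},Y).$$
By the chain rule,
$$\sum_w\kappa_w\le I(X;T\mid R,Y)\le p(p+1)\mu.\tag{3}$$

*One live node.* Fix $w$, and order its children by layer and then by column. For a child $u$, let $X_{w,u}$ be its label, and put
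$$G_u=(T,\ R,\ X_{<w},\ Y_{>w},\ \text{labels of the children preceding }u).$$
Let $\beta(u)=\operatorname{dev}(X_{w,u}\mid G_u)$. Let $\beta_j(u)$ be the same quantity computed under the event $J_w=j$.

The pair $(X_{w,u},G_u)$ is a function of $(T,R,X,J_{>w})$. Conditioning on $J_w=j$ changes the law of the latter by some amount $e_{w,j}$ in total variation. Since $J_w$ is uniform, these amounts have average $e_w$. Hence
$$|\beta_j(u)-\beta(u)|\le2e_{w,j}\quad\text{for all }u\text{ and }j.\tag{4}$$

Under $J_w=j$, the label $X_{w,u}$ is uniform and independent of all components of $G_u$ other than $T$. The chain rule and Pinsker's inequality give
$$\kappa_w=\frac1H\sum_j\ \sum_{u:\ \operatorname{layer}(u)\ge j}I(X_{w,u};G_u\mid J_w=j)\ \ge\ \frac1H\sum_j\ \sum_{u:\ \operatorname{layer}(u)\ge j}\beta_j(u)^2.$$
Applying Cauchy–Schwarz and then (4), we get
$$\frac1N\sum_u\frac{\operatorname{layer}(u)+1}{H}\,\beta(u)\ \le\ \sqrt{\kappa_w/N}+2e_w=:\theta_w.$$

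For any $t>0$, at most a $t$ fraction of the children have $(\operatorname{layer}(u)+1)/H\le t$. So the average of $\beta(u)$ is at most $t+\theta_w/t$ for every $t>0$, and hence at most $2\sqrt{\theta_w}$. We now apply (4) to the children in layer $j$ itself:
$$\operatorname*{avg}_{j,c}\ \beta_j\big((j,c)\big)\le\min\{1,\ 2\sqrt{\theta_w}+2e_w\}\le3\sqrt{\theta_w}.\tag{5}$$

*Conclusion.* For fixed $c$, the average over $j$ in (5) is the deviation of the label of the live child $(J_w,c)$, given $G_{(J_w,c)}$ and $J_w$. These variables amount to $(T,R,X_{<w},Y_{\ge w})$ together with a part of $X_w$. By (2), adding $Y_{<w}$ to them does not change the deviation.

After this addition, they determine $\Pi_{i+1}$ and $Z_{\ne i+1}$. They also determine the labels of all live nodes $(w',c')$ that lexicographically precede $(w,c)$. These are exactly the nodes that come later in our numbering of depth $i+1$.

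Thus $\delta_{i+1}\le\operatorname{avg}_w3\sqrt{\theta_w}$. The lemma follows from (1), (3), and concavity. ◀

▶ **Theorem 7.** *For constant $d\ge2$ and $p\ge1$, there is a constant $C$ such that, whenever $U\ge C/\varepsilon$, every $p$-pass algorithm for ε-kernels uses $\Omega((1/\varepsilon)^\gamma)$ bits. This holds even if each point is inserted at most once and all insertions precede all deletions.*

**Proof.** We may assume that $\varepsilon$ is small. Let $\sigma=(c_1/\varepsilon)^\gamma$ for a small constant $c_1>0$, and let $m_i=\lceil\sigma^{1/(2h^i)}\rceil$. Then $M^2\le4^p\sigma^{1/\gamma}$, so Lemma 5 applies and the points fit in $[U]^d$. For every $i<p$,
$$W_i\,m_{i+1}^{d+1}\ \ge\ \sigma^{(h-1)(h^{-1}+\dots+h^{-i})+h^{-i}}=\sigma.$$

Fix the coins so that the algorithm succeeds with probability at least $2/3$ on our distribution. If $\mu/\sigma$ is below a sufficiently small constant, $p$ applications of Lemma 6 give $\delta_p<1/6$. The bit of a uniformly random live leaf then cannot be guessed from $\Pi_p$ and the pointers with probability $2/3$. But by Lemma 5, a correct output reveals it. ◀

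## 4 A Lower Bound on the Number of Logarithms

For constant $\varepsilon$, the preceding construction has constant size. We now use the many scales available in $[U]^d$.

### 4.1 Hiding a Box Behind a Flat

Ceilings of vectors are taken coordinatewise.

▶ **Lemma 8.** *Let $a,e\ge1$ be constants, and let $m,\Gamma\ge2$ be integers. There are an integer $L=O(m^2\log\Gamma)$, a finite set $Q_0\subset\mathbb Z^a$ containing the origin and the coordinate unit vectors, a random point $x^*\in Q_0$, and a random affine map $\ell:\mathbb R^a\to\mathbb R^e$ with the following properties.*

*The coordinates of $Q_0$ and the coefficients of $\ell$ lie in $[0,2^{O(L\log m)}]$. Put*
$$K=\{(x,\lceil\ell(x)\rceil):x\in Q_0\},\qquad N=\{(x^*,\lceil\ell(x^*)\rceil+z):z\in[\Gamma]^e\}.$$
*Then every monotone submodular function $\rho$ on subsets of $\mathbb Z^{a+e}$ with values in $[0,\mu]$ satisfies*
$$\mathbb E\,[\rho(K\cup N)-\rho(K)]=O(\mu L/m^a).$$

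**Proof.** Write $\rho(A'\mid A)=\rho(A\cup A')-\rho(A)$. By submodularity and monotonicity, this can only decrease when $A$ grows.

We move from $K$ to $N$ through a chain of slabs, each shorter and slightly thicker than the last. Let $B=4am^2$, $\nu=1/(2am^2)$, and $L=e\lceil\log_{1+\nu}\Gamma\rceil$. Start with $\tau^0=(1,\dots,1)\in\mathbb R^e$. Obtain $\tau^i$ from $\tau^{i-1}$ by multiplying one coordinate by $1+\nu$, taking the coordinates cyclically. Every coordinate of $\tau^L$ lies in $[\Gamma,2\Gamma]$.

Let $Q_0$ be the set of points $\sum_{i=1}^Lc_iB^{L-i}$ with digits $c_i\in[m]^a$. Choose $x^*$ uniformly from $Q_0$. Let $Q_i$ consist of the points that share its first $i$ digits. Independently, choose all coefficients of $\ell$ independently and uniformly from the real interval $[0,V]$, with $V$ specified below. Define
$$K(Q,\ell,\tau)=\{(x,y)\in Q\times\mathbb Z^e:\ 0\le y_k-\ell_k(x)<\tau_k\text{ for all }k\},$$
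and let $K_i=K(Q_i,\ell,\tau^i)$. Then $K_0=K$ and $K_L\supseteq N$, so
$$\rho(N\mid K)\le\sum_{i=1}^L\rho(K_i\mid K_{i-1}).$$
It suffices to bound the expectation of each term by $O(\mu/m^a)$.

Fix $i$ and $Q=Q_{i-1}$. Let $Q^c$ be the part of $Q$ whose next digit is $c$. Suppose step $i$ increases coordinate $k$ from $t$ to $t+g$, where $g=\nu t$. Let $\hat x$ be obtained from $x$ by subtracting the contribution of the first $i-1$ digits and dividing by $B^{L-i}$. On $Q^c$ we have $\hat x\in c+[0,m/B]^a$.

Let $\ell^c$ be $\ell$ with the affine function
$$\lambda_c(x)=2g\big(\|c\|^2-2\langle c,\hat x\rangle\big)$$
added to coordinate $k$. These functions are tangent planes of one paraboloid. For $x\in Q^c$ and $c'\ne c$,
$$\lambda_{c'}(x)-\lambda_c(x)=2g\big(\|c-c'\|^2+2\langle c-c',\hat x-c\rangle\big)\in[g,\ 2am^2g]=[g,t],\tag{6}$$
because $|2\langle c-c',\hat x-c\rangle|\le2am^2/B=1/2$.

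Put $A_c=K(Q,\ell^c,\tau^{i-1})$ and $E_c=K(Q^c,\ell^c,\tau^i)\setminus A_c$. A point of $E_c$ has $y_k-\ell^c_k(x)\in[t,t+g)$. By (6), it has $y_k-\ell^{c'}_k(x)\in[0,t)$. So $E_c\subseteq A_{c'}$ for all $c'\ne c$. Ordering the digits arbitrarily, we obtain
$$\sum_c\rho\big(K(Q^c,\ell^c,\tau^i)\mid A_c\big)=\sum_c\rho(E_c\mid A_c)\le\sum_c\rho\Big(E_c\ \Big|\ \bigcup_{c'<c}E_{c'}\Big)\le\mu.$$

All coefficients of all the $\lambda_c$ are bounded in absolute value by some $V_0=2^{O(L\log m)}$. Take $V=m^aV_0$. The laws of $\ell^c$ and $\ell$ are then within $(a+1)/m^a$ in total variation. Replacing $\ell^c$ by $\ell$ therefore changes the expectation of each term on the left by $O(\mu/m^a)$. Averaging over the $m^a$ digits gives $\mathbb E\,\rho(K_i\mid K_{i-1})=O(\mu/m^a)$. ◀

### 4.2 Nested Instances

Fix constants $a\ge1$ and $A$, and an integer $m\ge2$. We define random instances of levels $r=0,\dots,p$.

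An instance of level $r$ has a fixed finite universe $\Omega_r\subset\mathbb Z_{\ge0}^{e_r}\setminus\{0\}$, where $e_r=1+r(a+1)$. It consists of a uniform bit $\chi$ and vectors $v_0,\dots,v_r\in\mathbb Z^{\Omega_r}$ whose sum is nonnegative. Let $S_r$ be the support of this sum. We call the last coordinate *vertical* and the others *horizontal*. For a fixed number $\theta_r\ge1$, we maintain the following properties.

- **(i)** If $\chi=0$, some linear function $f_r$ with vertical coefficient $1$ has $|f_r|\le\theta_r$ on $S_r$.
- **(ii)** If $\chi=1$, two points of $S_r$ differ only vertically, by at least $2^{-r}A\theta_r$.
- **(iii)** The horizontal projection of $S_r$ spans $\mathbb R^{e_r-1}$ linearly.

A fixed integer $U_r$ will exceed all coordinates, $\theta_r$, $\sum_j\|v_j\|_1$, and the sum $\|f_r\|_1$ of the absolute values of the coefficients of $f_r$.

At level $0$, take $A$ to be a positive integer and $\Omega_0=\{1,1+A\}$. The vector $v_0$ contains the point $1$, and also the point $1+A$ if $\chi=1$. Take $f_0(y)=y$ and $\theta_0=1$.

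For level $r$, draw an instance $(\chi,v_0,\dots,v_{r-1})$ of level $r-1$. Put $G=U_{r-1}$, and independently apply Lemma 8 with $e=e_{r-1}$ and $\Gamma=G^2$. Write $L_r$ for its value of $L$. Prefix every point with a coordinate equal to $1$, so that $\ell$ becomes a linear function of $(1,x)$.

Let $\Omega_r=\{1\}\times Q_0\times[Y]^e$, with $Y$ large enough that it always contains $K$ and $N$. Embed the old universe by
$$\iota(z)=\big(1,\ x^*,\ \lceil\ell(x^*)\rceil+Gz\big).$$
Its image $N'=\iota(\Omega_{r-1})$ lies in $N\setminus K$. We identify $N'$ with $\Omega_{r-1}$.

The first $r$ new vectors $X_0,\dots,X_{r-1}$ are pure noise. All their entries are independent and uniform in $[100pU_{r-1}]$. Put $u_j=X_j|_{N'}-v_j$. The last new vector equals
$$1\ \text{ on }K,\qquad-\sum_ju_j\ \text{ on }N',\qquad-\sum_jX_j\ \text{ elsewhere}.$$
The sum of the new vectors is nonnegative, and its support is $S_r=K\cup\iota(S_{r-1})$.

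To verify the properties, take $\theta_r=2G\theta_{r-1}$ and $f_r(1,x,y)=f_{r-1}(y-\ell(x))$.

For (i), rounding contributes at most $\|f_{r-1}\|_1\le G$. So $|f_r|\le G$ on $K$, and $|f_r|\le G\theta_{r-1}+G$ on $\iota(S_{r-1})$. Property (ii) holds because $\iota$ scales differences by $G$. For (iii), the points of $K$ span the $a+1$ new coordinates. Since $\iota(0)\in K$, the differences $\iota(z)-\iota(0)$ span the old horizontal coordinates.

Finally, $L_r=O(m^2\log U_{r-1})$, and we can take $\log U_r=O(L_r\log m)$. Consequently,
$$\max_rL_r=O\big((m^2\log m)^p\big),\qquad\log U_p=O\big((m^2\log m)^p\big).\tag{7}$$

### 4.3 Eliminating a Pass

In the *level-$r$ game*, player $j$ holds the $j$-th vector of a level-$r$ instance. There are $r$ rounds. In each round, players $0,\dots,r$ in turn write $\mu$ bits on a blackboard. The bit $\chi$ must then be guessed from the blackboard and the public coins. At level $0$ nothing is written, so the success probability is $1/2$.

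▶ **Lemma 9.** *If $\mu\le c_2m^a/L_r$ for a sufficiently small constant $c_2>0$, then the best success probability at level $r$ exceeds that at level $r-1$ by at most $1/(25p)$.*

**Proof.** Take a deterministic protocol for level $r$. Let $T$ consist of the first-round messages of players $0,\dots,r-1$. It is a function of the noise $X=(X_0,\dots,X_{r-1})$ alone.

For a set $E$ of points, put $\rho(E)=H(T\mid X|_{\Omega_r\setminus E})$. This function is monotone and takes values in $[0,r\mu]$. It is also submodular. Indeed,
$$\rho(E)=H(T)+H(X|_{\Omega_r\setminus E}\mid T)-H(X|_{\Omega_r\setminus E}),$$
where the middle term is submodular and the last is modular by independence.

Let $X^{\rm out}$ be the restriction of $X$ to the complement of $K\cup N'$. For fixed $\ell$ and $x^*$,
$$I(X|_{N'};\,T,X^{\rm out})=\rho(K\cup N')-\rho(K)\le\rho(K\cup N)-\rho(K).$$
Put $\Pi^0=(\ell,x^*,X^{\rm out},T)$. By Lemma 8 and Pinsker's inequality, $\operatorname{dev}(X|_{N'}\mid\Pi^0)\le1/(100p)$ if $c_2$ is small enough.

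The old instance $\mathcal I=(\chi,v_0,\dots,v_{r-1})$ is independent of $(X,\ell,x^*)$. Moreover, shifting a fresh uniform copy of $X|_{N'}$ by $(v_j)_j$ changes its law by at most $\sum_j\|v_j\|_1/(100pU_{r-1})\le1/(100p)$. Therefore, with
$$\Pi=(\Pi^0,u_0,\dots,u_{r-1}),$$
the law of $(\mathcal I,\Pi)$ is within $1/(50p)$ of a product law. It is then within $1/(25p)$ of the product of its own marginals.

The players of the level-$(r-1)$ game now simulate the protocol. They sample $\Pi$ publicly from its marginal law. Player $j$ knows $X_j$ outside $K\cup N'$ from $\Pi$, and sets $X_j|_{N'}=u_j+v_j$. He samples $X_j|_K$ privately, uniformly among the values consistent with his message in $T$, given the earlier messages. If this is impossible, he acts arbitrarily.

Given $(\mathcal I,\Pi)$, each message in $T$ constrains only its sender's noise on $K$. So this procedure reproduces the true conditional law of the noise. The last vector is a function of $\Pi$, so everyone can compute all messages of player $r$. The players carry out the remaining $r-1$ rounds, and lose at most $1/(25p)$ in success probability. ◀

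▶ **Theorem 10.** *For constant $d\ge2$, $p\ge1$, and $\alpha\ge1$, every $p$-pass algorithm that approximates the width within a factor $\alpha$ uses $\Omega(\log^{d/(2p^2)-3}U)$ bits. The same holds for computing an ε-kernel with constant $\varepsilon<1$.*

**Proof.** We may assume $d>6p^2$. Let $a=\lfloor(d-1)/p\rfloor-1$, so that $a\ge d/p-2$ and $e_p\le d$. Choose an integer $A>2^{p+2}\alpha^2$.

Take a level-$p$ instance and append $d-e_p$ horizontal coordinates equal to zero. Add the origin and the unit vectors of these new coordinates. Property (i) is preserved. By (iii), the horizontal projection now contains a full-dimensional integer simplex, so it has width at least $U_p^{-O(1)}$. Finally, multiply all horizontal coordinates by a sufficiently large integer of size $U_p^{O(1)}$.

If $\chi=0$, the width is at most $2\theta_p$ by (i), because the corresponding linear function still has vertical coefficient $1$.

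If $\chi=1$, the width is at least $2^{-p-1}A\theta_p>2\alpha^2\theta_p$. For unit directions with vertical component at least $1/2$ in absolute value, this follows from (ii). For all other unit directions, it follows from the horizontal stretching. So an $\alpha$-approximation of the width determines $\chi$.

The stream begins by inserting the added points and $U_p$ copies of every point of the transformed $\Omega_p$. It continues with the updates of players $0,\dots,p$, and ends by deleting those $U_p$ copies. Multiplicities stay nonnegative, since $\sum_j\|v_j\|_1<U_p$. The length of the stream and all coordinates are $U_p^{O(1)}$.

A $p$-pass algorithm with $\mu$ bits therefore wins the level-$p$ game with probability $2/3$. Since $1/2+p\cdot\frac1{25p}<2/3$, Lemma 9 forces $\mu=\Omega(m^a/\max_rL_r)$.

By (7), we can take $m=(\log U)^{1/(2p)-o(1)}$ while keeping the coordinates and the stream length below $U$, and $\max_rL_r=O(\log U)$. Hence
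$$\mu\ \ge\ (\log U)^{a/(2p)-1-o(1)}\ =\ \Omega\big(\log^{d/(2p^2)-3}U\big).$$
An ε-kernel approximates the width within a factor $1/(1-\varepsilon)$, which gives the last claim. ◀

Theorems 4 and 10 together bound the number of passes needed to remove $d$ from the exponent.

▶ **Corollary 11.** *Fix $\varepsilon\in(0,1)$ and $C\ge0$. Computing an ε-kernel in constant dimension $d$ with $O(\log^CU)$ bits requires at least $\sqrt{d/(2C+6)}$ passes. With $d+1$ passes, $O(\log^6U)$ bits suffice.*
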